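\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\df}[1]{\textit{#1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}

\title[Testing the life-cycle model]{Testing the life-cycle model is
quasipolynomially hard under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how hard it is to decide whether a consumption history
of $T$ periods maximizes a concave, time-separable utility with an unknown
exponential discount factor. Time $T^{O(\log T)}$, multiplied by a polynomial
in the length of the data, suffices. Under the exponential time hypothesis
(ETH) the order of the exponent is optimal, even with two goods, and the
problem is neither in P nor NP-hard. With an unrestricted number of histories
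it is NP-complete, already for two goods and two periods.
\end{abstract}

\maketitle

\section{Introduction}

Applied work on consumption rests on separability over time, and usually on
one form of it. In the life-cycle model a consumer maximizes
$\sum_t\delta^tu(x_t)$, with $u$ concave, subject to a lifetime budget. The
model is what entitles us to study each year's purchases on their own, and to
summarize the link between years in one number. I ask how hard it is to test
this model on one consumer's history of purchases. Under a standard hypothesis
from complexity theory the answer is unusual: there is no polynomial-time
test, and yet the problem is not NP-hard.

The nonparametric test is due to \cite{browning}. For a given discount factor,
it asks that a certain graph have no cycle of negative weight, which is easy
to check; see \citet[Theorem 1]{aguiar} for a recent statement. But $\delta$
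is not observed, and it enters the weights nonlinearly. Applications such as
\cite{crawford} and \cite{adams} therefore search over a grid of discount
factors. A grid can confirm the model, but it cannot refute it. When there is
a single good in each period, \cite{eis} eliminate $\delta$ and obtain a
revealed preference axiom.

My first result is an exact test for any number of goods. For a history of $T$
periods it finds all the discount factors that are consistent with the data,
in time $T^{O(\log T)}$ multiplied by a polynomial in the length of the data.

The main result is that one cannot do essentially better. With two goods, and
with prices and quantities that are integers of $O(\log T)$ digits, the
consistent discount factors can form $T^{\Omega(\log T)}$ separate intervals.
Deciding whether there is even one of them requires time $T^{\Omega(\log T)}$,
assuming the exponential time hypothesis (ETH), which says that
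three-satisfiability takes exponential time. Under ETH, then, Browning's test
lies strictly between the polynomial and the NP-complete problems. I know of
no other revealed preference test for which this has been shown. A third
result marks the limit of the phenomenon. If the number of observed histories
is unrestricted, the problem is NP-complete with two goods and two periods.

The closest earlier results concern weak separability. \cite{cherchye} prove
that its concave version is NP-hard to test when the number of goods grows
with the data. \cite{echenique} argues that the number of goods should be held
fixed, and obtains NP-completeness with nine goods and no concavity
assumption. I adopt his standard, and apply it to the intertemporal
separability that is one of his motivating examples. My model has much more
structure than his (additivity, stationarity and concavity), so neither
paper's theorems imply the other's. The source of the difficulty is also
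different. In his reduction a truth assignment is stored in many binary
comparisons between bundles. Here it has to be stored in the digits of one
discount factor, and my results show that a history of length $T$ can make
use of about $\log^2T$ such digits, and no more.

The proofs borrow from work on parametric shortest paths. The algorithm adapts
the doubling argument of \cite{gusfield}. The first step of the lower bound
uses the recursive graphs of \cite{carstensen} and \cite{mulmuley}, together
with the idea of \cite{gajjar} that convex costs allow these graphs to be made
planar. Those authors count the changes in a shortest path. I need weights
that can express a formula and, above all, a way to turn such a graph into
consumption data on two goods. The third result uses a device of
\cite{matsui}. All the constructions are proved in full below.

\section{Testing the life-cycle model}

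There are $n$ goods and $T\geq2$ periods, $t=0,\ldots,T-1$. A \df{history}
lists, for each $t$, a nonzero bundle $x_t\in\R^n_+$ and the present-value
prices $p_t\in\R^n_{++}$ at which it was bought. A \df{data set} consists of
$K$ histories $(x^k_t,p^k_t)_t$, $k=1,\ldots,K$, with rational entries. Its
length in bits is $S$. Browning's test is the case $K=1$. Several histories
arise when the same person chooses from several intertemporal budgets, as in
an experiment.

A discount factor $\delta\in(0,1]$ is \df{admissible} if there is a
continuous, concave and strictly increasing $u:\R^n_+\to\R$ such that, for
every $k$ and all $y_0,\ldots,y_{T-1}\in\R^n_+$,
\[
\sum_t p^k_t\cdot y_t\leq\sum_t p^k_t\cdot x^k_t
\quad\Longrightarrow\quad
\sum_t\delta^tu(y_t)\leq\sum_t\delta^tu(x^k_t).
\]
Let $\Delta$ be the set of admissible discount factors. The data set is
\df{rationalizable} if $\Delta\neq\emptyset$.

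\df{ETH} \citep{impagliazzo} states that, for some $c>0$, no algorithm decides
three-satisfiability of formulas with $I$ variables in time $O(2^{cI})$.
Logarithms are in base two.

\begin{theorem}\label{thm:upper}
Rationalizability can be decided in time $(KT)^{O(K\log KT)}S^{O(1)}$. When
$K=1$, the set $\Delta$ is a union of $T^{O(\log T)}$ intervals and points,
which can be listed in time $T^{O(\log T)}S^{O(1)}$. The implied constants do
not depend on $n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $C$ for which the following holds. Consider data sets with
one history and two goods, whose prices and quantities are positive integers
no larger than $T^C$.
\begin{enumerate}
\item For some $c>0$ and infinitely many $T$, there is such a data set for
which $\Delta$ has at least $T^{c\log T}$ connected components.
\item If ETH holds then, for some $c'>0$, no algorithm decides the
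rationalizability of such data sets in time $O(T^{c'\log T})$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:np}
Deciding rationalizability is in NP. When $K$ is unrestricted it is
NP-complete, even for $n=2$ and $T=2$.
\end{theorem}

\begin{corollary}
Assume ETH, and fix $n\geq2$ and $K\geq1$. Deciding rationalizability is a
problem in NP that is neither in P nor NP-hard.
\end{corollary}

Indeed, $\Delta$ does not change when we repeat a history, or add a good that
is bought in a constant quantity (see Lemma~\ref{lem:foc}). So
Theorem~\ref{thm:lower} excludes a polynomial algorithm. If the problem were
NP-hard, Theorem~\ref{thm:upper} would decide three-satisfiability in time
$2^{O(\log^2I)}$.

\section{Proofs}

\subsection{Notation and definitions}

The unit vectors of $\R^2$ are $e_1$ and $e_2$. I write $\|\cdot\|$ for the
Euclidean norm and $|\cdot|$ for the maximum norm. Graphs are directed, and
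their arcs carry weights. The weight of a walk is the sum of the weights of
its arcs. A \df{cycle} is a closed walk that repeats no vertex. A \df{grid
graph} has integer points of the plane as vertices; each arc joins two points
at distance one, and no two arcs join the same two points, in either
direction.

Throughout, $\rho=1/\delta$. Given $\rho$ and positive numbers
$\mu_1,\ldots,\mu_K$, the \df{graph of the data} has the pairs $(k,t)$ as
vertices, and an arc from each $(k,t)$ to each $(k',t')$ with weight
\[
\mu_k\rho^t\,p^k_t\cdot(x^{k'}_{t'}-x^k_t).
\]
Loops have weight zero. The first lemma is Browning's characterization, stated
for $K$ histories.

\begin{lemma}\label{lem:foc}
For $\delta\in(0,1]$ the following are equivalent.
\begin{enumerate}
\item $\delta\in\Delta$.
\item There are $\mu_k>0$ and a function $u$ on the observed bundles such
that, for all $k$, $t$ and all observed bundles $y$,
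\begin{equation}\label{eq:foc}
u(y)-u(x^k_t)\leq\mu_k\rho^t\,p^k_t\cdot(y-x^k_t).
\end{equation}
\item There are $\mu_k>0$, with $\mu_1=1$, for which the graph of the data has
no negative cycle.
\end{enumerate}
Moreover, a utility that rationalizes the data with discount factor $\delta$
satisfies \eqref{eq:foc}, for some $\mu_k>0$, at every $y\in\R^n_+$.
\end{lemma}

\begin{proof}
Assume (1). History $k$ solves a concave program that satisfies Slater's
condition. It therefore maximizes
$\sum_t[\delta^tu(y_t)-\mu_kp^k_t\cdot y_t]$ for some $\mu_k\geq0$, and
$\mu_k>0$ because $u$ is strictly increasing. Each term is maximized
separately, which gives \eqref{eq:foc} for all $y\in\R^n_+$.

Given (2), the function
$y\mapsto\min_{k,t}\{u(x^k_t)+\mu_k\rho^tp^k_t\cdot(y-x^k_t)\}$ extends $u$. It
is continuous, concave and strictly increasing, and it satisfies
\eqref{eq:foc} everywhere. Multiplying by $\delta^t$ and summing over $t$
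gives (1).

Dividing \eqref{eq:foc} by $\mu_1$ and summing along a cycle gives (3). Given
(3), assign to each vertex the least weight of a walk that ends there.
Vertices with the same bundle get the same number, because the arcs between
them have weight zero. These numbers satisfy (2).
\end{proof}

Both hardness proofs perturb the choices of one quadratic consumer. For an
integer $N$, let $X=\{1,\ldots,N\}^2$ and
\[
U(x)=3N(e_1+e_2)\cdot x-\|x\|^2 .
\]
For $v\in\{0,\pm e_1,\pm e_2\}$ with $x,x+v\in X$, let
\[
\pi(x,v)=3N(e_1+e_2)-2x-v .
\]
This is the gradient of $U$ midway between $x$ and $x+v$. Its entries are
integers in $[N,3N]$. Expanding the square gives the next lemma.

\begin{lemma}\label{lem:slack}
For $y\in X$,
\[
\pi(x,v)\cdot(y-x)-\bigl(U(y)-U(x)\bigr)=\|y-x\|^2-v\cdot(y-x).
\]
This number is $0$ if $y\in\{x,x+v\}$, and at least $1$ otherwise.
\end{lemma}

\subsection{The algorithm}

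Here I prove Theorem~\ref{thm:upper}. I use the following fact
\citep[Chapters 7 and 13]{bpr}. Given $s\geq2$ polynomials in $K$ real
variables, of degree at most $d$ and with integer coefficients of at most $b$
bits, the vector of their signs takes at most $(sd)^{O(K)}$ values, and these
values can be listed in time $(sd)^{O(K)}b^{O(1)}$.

Let $V=KT$ and $\mu_1=1$. The arc weights in the graph of the data are
polynomials of degree at most $T$ in the $K$ variables
$\rho,\mu_2,\ldots,\mu_K$. Multiply them by a common denominator, so that the
coefficients are integers. Let $\omega^j_{ab}$ be the least weight of a walk
with $2^j$ arcs from vertex $a$ to vertex $b$. Then
\begin{equation}\label{eq:double}
\omega^{j+1}_{ab}=\min_c\,\bigl(\omega^j_{ac}+\omega^j_{cb}\bigr).
\end{equation}
Let $j^*=\lceil\log V\rceil$. Since loops have weight zero, there is no
negative cycle if and only if $\omega^{j^*}_{aa}\geq0$ for every $a$.

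We build a tree. A node at depth $j$ is a set of parameters, described by sign
conditions, on which every $\omega^j_{ab}$ equals the weight of a known walk,
and hence a known polynomial. The root is the set where $\rho\geq1$ and every
$\mu_k>0$. At a node of depth $j<j^*$, form the differences between the
polynomials that compete in \eqref{eq:double}. There are at most $V^4$ of
them. The children of the node are its nonempty subsets obtained by fixing the
signs of all these differences. In each child, every minimum in
\eqref{eq:double} is attained by a known $c$. At depth $j^*$, split once more
according to the signs of the $\omega^{j^*}_{aa}$. By Lemma~\ref{lem:foc}, the
data are rationalizable if and only if in some leaf none of these last signs
is negative.

A node is described by $O(V^4\log V)$ polynomials. Apart from those that
define the root, each is a signed sum of $O(V)$ arc weights, so it has degree
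at most $T$ and coefficients of $S^{O(1)}$ bits. A node therefore has
$V^{O(K)}$ children, and they can be listed in time $V^{O(K)}S^{O(1)}$. The
depth is $O(\log V)$, which gives the running time.

When $K=1$ the only variable is $\rho$. Each leaf is then a union of
$T^{O(1)}$ intervals and points, which are found in polynomial time by
isolating the real roots of its polynomials. \qed

\subsection{Construction}

To prove Theorem~\ref{thm:lower} I reduce from three-satisfiability. A formula
with $q^2$ variables becomes a history with $2^{O(q)}$ periods. Reductions of
this size go back to \cite{megiddo}.

A truth assignment is written in the digits of a real number $\lambda$, which
will be an affine function of $\rho$. Step 1 builds a graph whose shortest
path measures the distance from $\lambda$ to the numbers with a prescribed
pattern of digits. Step 2 combines such graphs, so that negative cycles rule
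out every $\lambda$ that does not encode a solution. Step 3 turns the
resulting graph into a history with two goods.

Fix integers $q\geq1$ and $m\geq2$, and let
\[
W=qm,\qquad B=24W,\qquad \ep_j=B^{-j}.
\]

\subsubsection{Step 1: The construction for one pattern of digits.}

Fix $m_1,\ldots,m_q\in\{1,m\}$. Let $C_0=\{0\}$, and for $1\leq j\leq q$ let
\[
C_j=\Bigl\{\sum_{i=1}^jd_i\ep_i:\ d_i\in\{0,\ldots,m_i-1\}\Bigr\}.
\]

The graphs in this step are sequences of columns. Each column has one vertex
in each of the rows $0,\ldots,W$. A \df{stage} joins a column to the next. It
has a horizontal arc in every row. It may also have all the arcs that go up
one row, or all the arcs that go down one row, but not both kinds. A
\df{crossing} is a path from the first column to the last.

For $0\leq j\leq q$ and $|c|\leq\ep_j/2$, define a graph $H_j(c)$ as follows.
The graph $H_0(c)$ is one stage with only horizontal arcs. The arc in row $r$
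has weight $(\lambda+cr)^2$.

For $j\geq1$, write $\ep=\ep_j$ and let
\[
a=2c+2\ep,\qquad b=-2\ep,\qquad \kappa=-ab/8 .
\]
Then $\kappa>0$, and $|a|,|b|\leq3\ep\leq\ep_{j-1}/2$. The \df{climb} consists
of the following stages, in order:
\begin{itemize}
\item a horizontal stage with weight $-(\kappa+a^2/8)r^2$ in row $r$;
\item for each $i=1,\ldots,m_j-1$, a stage with horizontal arcs of weight $0$
and upward arcs of weight $\kappa(2i-1)$;
\item a horizontal stage with weight $-(\kappa+b^2/8)s^2$ in row $s$.
\end{itemize}
The climb can be crossed from row $r$ to row $s$ exactly when
$0\leq s-r<m_j$. It is cheapest to go up in the first $s-r$ of the middle
stages, and the resulting weight is
\begin{equation}\label{eq:climb}
\kappa(s-r)^2-\Bigl(\kappa+\frac{a^2}8\Bigr)r^2
-\Bigl(\kappa+\frac{b^2}8\Bigr)s^2=-\frac{(ar-bs)^2}8 .
\end{equation}
The \df{descent} is the mirror image of the climb, so \eqref{eq:climb} is also
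the least weight of crossing it from row $s$ to row $r$. The graph $H_j(c)$ is
the concatenation of
\[
\tfrac14H_{j-1}(a),\quad\text{the climb},\quad\tfrac12H_{j-1}(b),\quad
\text{the descent},\quad\tfrac14H_{j-1}(a),
\]
where the fractions multiply all the weights; see Figure~\ref{fig:one}. By
induction, $H_j(c)$ has at most $3^j(m+2)-(m+1)$ stages.

\begin{figure}[ht]
\begin{tikzpicture}
\draw (0,0) rectangle (10.5,2.4);
\foreach \xx in {2.5,4,6.5,8} \draw (\xx,0) -- (\xx,2.4);
\node[below] at (1.25,0) {$\frac14H_{j-1}(a)$};
\node[below] at (3.25,-.08) {climb};
\node[below] at (5.25,0) {$\frac12H_{j-1}(b)$};
\node[below] at (7.25,-.08) {descent};
\node[below] at (9.25,0) {$\frac14H_{j-1}(a)$};
\draw[thick,dashed] (0,.6) -- (2.5,.6);
\draw[thick] (2.5,.6) -- (3.5,1.7) -- (4,1.7);
\draw[thick,dashed] (4,1.7) -- (6.5,1.7);
\draw[thick] (6.5,1.7) -- (7,1.7) -- (8,.6);
\draw[thick,dashed,->] (8,.6) -- (10.5,.6);
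\node[left] at (0,.6) {$r$};
\node[right] at (10.5,.6) {$r$};
\node[above] at (5.25,1.7) {$r+d_j$};
\end{tikzpicture}
\caption{A cheap crossing of $H_j(c)$. The height of the climb is the $j$th
digit. A dashed part ends in the row where it starts.}\label{fig:one}
\end{figure}

\begin{lemma}\label{lem:distance}
For every real $\lambda$, the graph $H_j(c)$ has the following properties.
\begin{enumerate}
\item If $\theta\in C_j$ and $0\leq r\leq W-jm$, some crossing from row $r$ to
row $r$ has weight $(\lambda+cr-\theta)^2$.
\item If a crossing from row $r$ to row $r'$ has weight less than
$\ep_j^2/16$, then $r'=r$, and its weight is at least $(\lambda+cr-\theta)^2$
for some $\theta\in C_j$.
\end{enumerate}
In particular, no crossing has negative weight.
\end{lemma}

\begin{proof}
The case $j=0$ is immediate. For $j\geq1$ we use the identity
\begin{equation}\label{eq:identity}
\frac{(y+ar)^2}4+\frac{(y+bs)^2}4-\frac{(ar-bs)^2}8
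=\frac{\bigl(y+cr-\ep(s-r)\bigr)^2}2,
\end{equation}
which holds because $(ar+bs)/2=cr-\ep(s-r)$.

For (1), write $\theta=\theta'+d\ep$ with $\theta'\in C_{j-1}$ and
$0\leq d<m_j$. Let $s=r+d$, so that $s\leq W-(j-1)m$. In the three copies of
$H_{j-1}$ take the crossings that (1) provides for $\theta'$, in rows $r$, $s$
and $r$. Join them by the cheapest climb and descent. The total weight is
twice the left side of \eqref{eq:identity} with $y=\lambda-\theta'$, which is
$(\lambda+cr-\theta)^2$.

For (2), note that the climb and the descent each contribute at least
$-(5\ep W)^2/8$. The three copies of $H_{j-1}$ thus contribute less than
$9\ep^2W^2$ in total. Each contribution is nonnegative by induction. So each
of the three inner crossings has, before scaling, weight less than
$36\ep^2W^2=\ep_{j-1}^2/16$, and (2) applies to it.

It follows that the inner crossings end in the rows where they start, which we
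call $r$, $s$ and $r'$. Each comes with a point of $C_{j-1}$ that lies within
$6\ep W+3\ep W$ of $\lambda$. Distinct points of $C_{j-1}$ are at least
$\ep_{j-1}=24\ep W$ apart, so the three points are the same point $\theta'$.
Let $y=\lambda-\theta'$. Using \eqref{eq:identity} twice, the weight of the
whole crossing is at least
\[
\tfrac12\bigl(y+cr-\ep(s-r)\bigr)^2+\tfrac12\bigl(y+cr'-\ep(s-r')\bigr)^2 .
\]
The two numbers being squared differ by $(c+\ep)(r'-r)$, and
$c+\ep\geq\ep/2$. If $r'\neq r$, the sum is therefore at least $\ep^2/16$,
contrary to the hypothesis. Hence $r'=r$, and the sum equals
$(\lambda+cr-\theta)^2$ with $\theta=\theta'+(s-r)\ep\in C_j$.
\end{proof}

\subsubsection{Step 2: The construction for a formula.}

For $1\leq j\leq q+1$, a \df{pattern of order $j$} is a set
\[
A=\Bigl\{\sum_{i=1}^jd_i\ep_i:\ d_i\in D_i\Bigr\},
\]
where $D_j$ consists of one integer, and each other $D_i$ either consists of
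one integer or is $\{0,\ldots,m-1\}$. In the last case I call digit $i$
\df{free}. We have $A=\sigma+C_{j-1}$ for a number $\sigma$, once we set
$m_i=m$ for the free digits and $m_i=1$ for the others.

The \df{filter} for $A$ is the graph $H_{j-1}(0)$, with $\lambda-\sigma$ in
place of $\lambda$, together with a return arc. This arc goes from row $0$ of
the last column to row $0$ of the first, and has weight $-\ep_j^2/2$. Every
cycle consists of the return arc and a crossing from row $0$ to row $0$. Since
$\ep_{j-1}^2/16\geq\ep_j^2$, Lemma~\ref{lem:distance} implies:
\begin{enumerate}
\item[(F1)] If the distance from $\lambda$ to $A$ is at most $\ep_j/2$, some
cycle of the filter has weight at most $-\ep_j^2/4$.
\item[(F2)] If the distance is at least $9\ep_j/10$, every cycle of the filter
has weight at least $\ep_j^2/4$.
\end{enumerate}

A filter can be redrawn as a grid graph. Put row $r$ of column $i$ at
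$(2i,2r)$, and draw each horizontal arc as two unit arcs. Draw an arc from row
$r$ to row $r\pm1$ as
\[
(2i,2r)\to(2i,2r\pm1)\to(2i+1,2r\pm1)\to(2i+1,2r\pm2),
\]
after which it shares the second half of a horizontal arc. Run the return arc
along height $-1$. Place the weight of each original arc on its first unit
arc, and give the other unit arcs weight zero. No stage has both upward and
downward arcs, so the cycles and their weights are unchanged.

Call a grid graph an \df{$\ell$-network} if
\begin{itemize}
\item its vertices lie in $\{1,\ldots,2^\ell\}^2$;
\item its weights are polynomials in $\lambda$ of degree at most two, with
rational coefficients in $[-1,1]$;
\item one of its cycles has weight $\frac1{16}-\lambda^2$.
\end{itemize}
I write $\gamma=2^{-\ell^2}$.

Now take a formula with $q^2$ variables and no repeated clause, so that it has
$O(q^6)$ clauses. Divide the variables into $q$ blocks of $q$, and let
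$m=2^q$. A truth assignment is then a vector $d\in\{0,\ldots,m-1\}^q$. Its
\df{code} is $\theta(d)=\sum_{i\leq q}d_i\ep_i$, a number in $[0,1/24]$.

\begin{lemma}\label{lem:formula}
In time $2^{O(q)}$ one can construct an $\ell$-network, with
$q\leq\ell=O(q)$, that has the following properties.
\begin{enumerate}
\item If $d$ satisfies the formula, every cycle has weight at least $\gamma$
at $\lambda=\theta(d)$.
\item If $|\lambda|\leq1/2$ and every cycle has weight at least $-\gamma$ at
$\lambda$, then $|\lambda-\theta(d)|\leq\ep_{q+1}/2$ for some $d$ that
satisfies the formula.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the digits $0,\ldots,m-1$ \df{legal} in positions $1,\ldots,q$, and call
only $0$ legal in position $q+1$. Take a filter for each of the following
patterns.
\begin{enumerate}
\item[(a)] For each $j\leq q+1$, and each integer in $[-B/2,B/2]$ that is not
legal in position $j$: the pattern of order $j$ with that last digit, and with
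all earlier digits free.
\item[(b)] For each clause, and each choice of values that falsifies it for
the (at most three) blocks containing its variables: the pattern of order
$q+1$ with those digits, with last digit $0$, and with the other digits free.
\end{enumerate}
There are $2^{O(q)}$ filters, each of size $2^{O(q)}$, and their coefficients
are rational numbers of $O(q^2)$ bits. Multiply all weights by a common factor
$\chi=2^{-O(q^2)}$ that brings the coefficients into $[-1,1]$. Place the
filters side by side, and add a separate unit square, oriented as a cycle,
with total weight $\frac1{16}-\lambda^2$. Choose $\ell=O(q)$, with
$\ell\geq q$, so that the graph fits in $\{1,\ldots,2^\ell\}^2$ and
$\gamma<\min\{1/20,\chi\ep_{q+1}^2/4\}$.

Let $d$ satisfy the formula, put $d_{q+1}=0$, and let $A$ be a listed pattern
of order $j$. The digits $d_1,\ldots,d_j$ do not fit $A$. A legal digit
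differs by less than $B$ from any digit used in $A$, so the number
$\sum_{i\leq j}d_i\ep_i$ is not in $A$. This number and the elements of $A$
are multiples of $\ep_j$, and the remaining digits of $\theta(d)$ add at most
$\ep_j/24$. Thus (F2) applies at $\theta(d)$. The square has weight more than
$1/20$ there. This proves (1).

For (2), round $\lambda$ one digit at a time. This gives integers
$d_1,\ldots,d_{q+1}\in[-B/2,B/2]$ with
$|\lambda-\sum_{i\leq j}d_i\ep_i|\leq\ep_j/2$ for every $j$. By (F1), a first
illegal digit would produce a cycle of weight less than $-\gamma$ in a filter
of type (a). So all the digits are legal. In the same way, the filters of type
(b) show that $(d_1,\ldots,d_q)$ falsifies no clause.
\end{proof}

\subsubsection{Step 3: The construction of the history.}

With one history, the arcs that leave period $t$ have weights proportional to
$\rho^t$, and each $t$ is available only once. From these monomials we have to
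assemble arbitrary quadratic weights, using prices with few digits. We shall
match Taylor expansions at a point $\rho_0$ slightly above one.

Let $\ell\geq1$ and $T\geq2^\ell$ be integers, and put
\[
Q=T^2,\qquad\rho_0=1+1/Q,\qquad\rho=\rho_0(1+z).
\]
For a function $f$ of $\rho$, let $J[f]\in\R^3$ list the coefficients of $1$,
$z$ and $z^2$ in its expansion in powers of $z$. Thus
$J[\rho^t]=\rho_0^t\bigl(1,t,\binom t2\bigr)$. Such triples are multiplied as
polynomials modulo $z^3$.

\begin{lemma}\label{lem:digits}
There is an absolute integer constant $c_0$ with the following property. Given
$y\in\Q^3$ with $|y|\leq T^5$, one can compute in polynomial time a polynomial
$g(\rho)$ of degree at most $\ell+2$, with integer coefficients of absolute
value at most $T^{c_0}$, such that $|J[g]-y|\leq4Q^{2-\ell}$.
\end{lemma}

\begin{proof}
For a rational $a$, let $b_0$ be its integer part, and let $b_1,\ldots,b_\ell$
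be the first digits of $a-b_0$ in base $Q$. The polynomial
$h_a(\rho)=\sum_{i=0}^\ell b_i(\rho-1)^i$ satisfies
$|h_a(\rho_0)-a|\leq Q^{-\ell}$. Take
\[
g=\sum_{j=0}^2(Q\rho-Q-1)^j\,h_{a_j}(\rho).
\]
We have $Q\rho-Q-1=(Q+1)z$. So term $j$ contributes nothing to the powers of
$z$ below $z^j$, and it contributes $(Q+1)^jh_{a_j}(\rho_0)$ to the
coefficient of $z^j$. Choose $a_0,a_1,a_2$ in turn, making $(Q+1)^ja_j$ equal
to $y_j$ minus the contribution of the earlier terms to that coefficient. The
error is at most $(Q+1)^2Q^{-\ell}$.

It remains to bound the coefficients. Call the sum of the absolute values of
the coefficients of a polynomial in $\rho$ its \df{length}. The length of
$h_a$ is at most $|a|+3T^3$, and that of $Q\rho-Q-1$ is at most $3T^2$. If $f$
has degree at most $\ell+2$, then $|J[f]|$ is at most $4^{\ell+2}\leq16T^2$
times the length of $f$. So each of the three rounds increases our bounds by a
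fixed power of $T$.
\end{proof}

\begin{lemma}\label{lem:history}
Let $G$ be an $\ell$-network, with $\ell$ larger than a suitable absolute
constant. In time polynomial in $2^\ell$ and the size of $G$, one can
construct a history with two goods, $T=3\cdot2^{20\ell}$ periods and positive
integer entries of size $T^{O(1)}$, and a number $\eta>0$, such that the
following holds for $\delta(\lambda)=1/\bigl(\rho_0(1+\eta\lambda)\bigr)$.
\begin{enumerate}
\item If $|\lambda|\leq1/2$ and every cycle of $G$ has weight at least
$\gamma$ at $\lambda$, then $\delta(\lambda)\in\Delta$.
\item Every element of $\Delta$ is $\delta(\lambda)$ for some $\lambda$, with
$|\lambda|\leq1/2$, at which every cycle of $G$ has weight at least $-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let
\begin{gather*}
L=\ell+7,\qquad N=4^\ell,\qquad M=N^{10},\qquad T=3M,\\
P=T^{c_0+10},\qquad\eta=\gamma/P,
\end{gather*}
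and write $z=\eta\lambda$. The constants implied by $O(\cdot)$ are absolute.

\medskip\noindent\emph{The observations.}
Dilate $G$ by the factor $L$. It then lies in $X=\{1,\ldots,N\}^2$, and each
arc becomes a straight path of $L$ unit \df{steps}. There are fewer than
$2N^2$ steps. Number them $1,2,\ldots$, consecutively along each arc. The
$i$th step of an arc is assigned the period $t_i$ equal to its number plus
$\tau_i$, where
\[
\tau_1=\tau_L=M,\qquad\tau_2=\tau_{L-1}=2M,\qquad\tau_3=\cdots=\tau_{L-2}=0 .
\]
Different steps get different periods. If the step goes from $x$ to $x+v$,
then in period $t_i$ the consumer buys $x$ at prices $\pi(x,v)+\beta_iv$. The
corrections $\beta_i$ are chosen below. They will be multiples of $1/P$, with
$|\beta_i|\leq N^{-5}$.

Four more periods confine $\rho$:
\[
\begin{array}{c|c|c|c}
\text{period}&x&v&\text{prices}\\\hline
M-4&(1,1)&e_1&(\rho_0+1/P)\,\pi(x,v)\\
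M-3&(2,1)&-e_1&\pi(x,v)\\
M-2&(2,2)&-e_1&(\rho_0-1/P)\,\pi(x,v)\\
M-1&(1,2)&e_1&\pi(x,v)
\end{array}
\]
In every remaining period the consumer buys $x=(1,3)$ at prices $\pi(x,0)$,
and we put $v=0$. None of these five bundles lies on the dilated graph.

Thus each period has a bundle $x$, a direction $v$, and prices that are
multiples of $1/P$ within $N^{-5}$ of $\pi(x,v)$. At the end we multiply all
prices by $P$. This leaves $\Delta$ unchanged, and makes the entries positive
integers no larger than $4NP$.

\medskip\noindent\emph{The cycles that matter.}
The first two periods in the table form a cycle in the graph of the data, and
so do the last two. Their weights are positive multiples of $\rho_0+1/P-\rho$
and of $\rho-\rho_0+1/P$. Both are nonnegative if and only if
\begin{equation}\label{eq:window}
|\rho-\rho_0|\leq1/P .
\end{equation}
Assume \eqref{eq:window}. Then $\rho>1$, $|z|\leq1/P$, and $\rho^t=1+O(1/T)$
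for every period $t$.

A cycle in the graph of the data that visits a bundle twice splits into two
shorter cycles with the same total weight. So it is enough to consider cycles
through two or more bundles, all distinct. These have at most $N^2$ arcs. An
arc from a period with bundle $x$ and direction $v$, to a period with bundle
$y$, has weight
\[
\pi(x,v)\cdot(y-x)+O(N^{-4}).
\]
The differences $U(y)-U(x)$ sum to zero along a cycle. By
Lemma~\ref{lem:slack}, if $y\neq x+v$ for some arc, then the cycle has weight
at least $1-O(N^{-2})>0$. The only other cycles are the two in the table, and
those that follow the steps of a cycle of $G$.

\medskip\noindent\emph{The corrections.}
Fix an arc of $G$, with weight $w_0+w_1\lambda+w_2\lambda^2$. Let $\alpha_i$
be the change in $U$ along its $i$th step, and let $\alpha=\sum_i\alpha_i$.
Note that $|\alpha_i|\leq3N$. In the graph of the data, the steps of the arc
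have total weight
\[
f(\rho)=\sum_{i=1}^L(\alpha_i+\beta_i)\rho^{t_i}.
\]
Since $U$ is quadratic, the $\alpha_i$ form an arithmetic progression. Hence
$\alpha_i+\alpha_{L+1-i}=2\alpha/L$, and
\[
\sum_i\alpha_i\rho^{\tau_i}=\alpha\Phi(\rho),\qquad\text{where }
\Phi(\rho)=\frac{L-4+2\rho^M+2\rho^{2M}}L .
\]
The function $\Phi$ is the same for every arc. I claim that the corrections
can be chosen so that
\begin{equation}\label{eq:match}
\bigl|J[f]-\alpha J[\Phi]-(\eta^2w_0,\eta w_1,w_2)\bigr|\leq T^{-2\ell}.
\end{equation}

An exact match would require $\sum_i\beta_iJ[\rho^{t_i}]=y$, where
\[
y=\sum_i\alpha_i\bigl(J[\rho^{\tau_i}]-J[\rho^{t_i}]\bigr)
+(\eta^2w_0,\eta w_1,w_2).
\]
For $j=0,1,2$, the function $t\mapsto\rho_0^t\binom tj$ has derivative
$O(M^{j-1})$ on $[0,T]$. Also $|t_i-\tau_i|\leq2N^2$ and $\eta\leq1/M$.
Therefore
\[
y_j/M^j=O(LN^3/M)=O(N^{-6}).
\]
Divide coordinate $j$ by $M^j$ in the vectors $J[\rho^{t_3}]$, $J[\rho^{t_1}]$
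and $J[\rho^{t_2}]$ as well. The results are within $O(N^2/M)$ of the linearly
independent vectors $(1,0,0)$, $(1,1,\frac12)$ and $(1,2,2)$. So there is an
exact rational solution in which $\beta_1,\beta_2,\beta_3$ are $O(N^{-6})$ and
the other corrections are zero.

Round these three numbers to multiples of $1/P$. This leaves a residual
$y'=y-\sum_i\beta_iJ[\rho^{t_i}]$ with $|y'|=O(T^2/P)$. The product
$P\,J[\rho^{-t_3}]\,y'$ has norm $O(T^4)$. Let $g$ be the polynomial that
Lemma~\ref{lem:digits} provides for it. Steps $3,\ldots,L-2$ occupy the
consecutive periods $t_3,\ldots,t_3+\ell+2$, so we can add $\rho^{t_3}g/P$ to
$f$ by changing their corrections. Each changes by a multiple of $1/P$, of
size at most $T^{-10}$. Hence $|\beta_i|\leq N^{-5}$, as promised. The error
that remains is $O(T^2Q^{2-\ell}/P)$, which is at most $T^{-2\ell}$. This
proves \eqref{eq:match}.

\medskip\noindent\emph{Conclusion.}
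Take a cycle of $G$, with weight $w(\lambda)$, and let $F(\rho)$ be the weight
of the corresponding cycle in the graph of the data. Sum \eqref{eq:match} over
its arcs. The terms $\alpha J[\Phi]$ cancel, because the changes in $U$ add up
to zero. For large $\ell$ we have $T^{-\ell}\leq\gamma^3$ and
$T^{-\ell}\leq P^{-2}/T$, so $T^{-2\ell}\leq\gamma\eta^2/T$. The terms of
order at most two in $F$ are thus within $\gamma\eta^2/4$ of
$\eta^2w(\lambda)$. The function $F$ is a sum of at most $N^2$ monomials, with
coefficients $O(N)$ and degrees below $T$, so its terms of higher order add up
to $O(N^3T^3|z|^3)$. Under \eqref{eq:window} we obtain
\begin{equation}\label{eq:error}
\bigl|F(\rho)/\eta^2-w(\lambda)\bigr|\leq\gamma/4+T^4|z|\,\lambda^2 .
\end{equation}

If $|\lambda|\leq1/2$, then \eqref{eq:window} holds strictly, and the right
side of \eqref{eq:error} is at most $\gamma/2$. Under the hypothesis of (1),
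every cycle that matters then has positive weight, and Lemma~\ref{lem:foc}
gives $\delta(\lambda)\in\Delta$.

Conversely, let $\delta\in\Delta$, and define $\lambda$ by
$\delta=\delta(\lambda)$. No cycle in the graph of the data is negative, so
\eqref{eq:window} holds. Apply \eqref{eq:error} to the cycle of $G$ with
weight $\frac1{16}-\lambda^2$. It gives
$(1-T^4/P)\lambda^2\leq\frac1{16}+\frac\gamma4$, and so $|\lambda|\leq1/2$.
Then \eqref{eq:error} gives $w(\lambda)\geq-\gamma/2$ for every cycle of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemmas~\ref{lem:formula} and~\ref{lem:history} to a formula with $q^2$
variables, $q$ large. In time $2^{O(q)}$ we obtain a history with
$2^q\leq T\leq2^{c_1q}$, for an absolute constant $c_1$. The set of $\lambda$
with $\delta(\lambda)\in\Delta$ contains the code of every satisfying
assignment. It is contained in the union of the closed intervals of radius
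$\ep_{q+1}/2$ around these codes, and the intervals are disjoint.

For the formula with no clauses, $\Delta$ therefore has at least
$2^{q^2}\geq T^{(\log T)/c_1^2}$ components. This proves (1). In general, the
history is rationalizable if and only if the formula is satisfiable. Given a
formula with $I$ variables, take $q=\lceil\sqrt I\,\rceil$. A test that runs
in time $O(T^{c'\log T})$ decides satisfiability in time
$2^{c'c_1^2I+O(\sqrt I)}$. For small $c'$ this contradicts ETH.
\end{proof}

\subsection{The construction for many histories}

I turn to Theorem~\ref{thm:np}. Each history now has its own multiplier
$\mu_k$, and the multipliers let us connect distant parts of the plane.

A \df{ratio system} has unknowns $\rho\geq1$ and $y_i>0$, and constraints of
the two forms
\[
y_i\leq c\rho^{\pm1}y_j\quad(c>0\text{ rational}),\qquad\qquad
y_i+y_j=y_{i'}+y_{j'} .
\]
Let $R$ be the total number of its unknowns and constraints.

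\begin{lemma}\label{lem:ratio}
There is an absolute constant $\zeta>0$ such that any ratio system can be
turned, in polynomial time, into a data set with $n=T=2$ that has the
following properties.
\begin{enumerate}
\item If the data set is rationalizable, the system has a solution.
\item If every $c$ is within $\zeta/R^2$ of one, and the system has a solution
with $\rho$ and every $y_i$ within $\zeta/R^2$ of one, then the data set is
rationalizable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=2R+1$. Give each unknown $y_i$, and each equation, its own square
$[2h,2h+1]^2$, with $1\leq h\leq R$. For a side $s$ with lower end $x$ and
upper end $x+v$, where $v\in\{e_1,e_2\}$, write
$\pi_s=\pi(x,v)=\pi(x+v,-v)$. For a function $u$, let
\[
Y_s=\frac{u(x+v)-u(x)}{U(x+v)-U(x)} .
\]
The four sides of a square have the same denominator. So four numbers $Y_s$
come from a function on its corners if and only if
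\[
Y_{\rm bottom}+Y_{\rm right}=Y_{\rm left}+Y_{\rm top}.
\]

Identify $y_i$ with $Y_s$ for the bottom side $s$ of its square. Replace an
equation $y_i+y_j=y_{i'}+y_{j'}$ by the requirement that the bottom, right,
left and top sides of its square have $Y_s$ equal to $\rho y_i$, $\rho y_j$,
$\rho y_{i'}$ and $\rho y_{j'}$. The system is now a list of inequalities
\[
Y_s\leq c\rho^{2t-1}Y_{s'},\qquad t\in\{0,1\}.
\]
For each of them create a history. In period $t$ the consumer buys the lower
end of $s$ at prices $c\pi_s$. In period $1-t$ she buys the upper end of $s'$
at prices $\pi_{s'}$. If $\mu$ is the multiplier of this history, then
\eqref{eq:foc}, applied to the opposite ends of the two sides, reads
\begin{equation}\label{eq:sides}
Y_s\leq\mu c\rho^t,\qquad\mu\rho^{1-t}\leq Y_{s'} .
\end{equation}
A rationalizing utility has every $Y_s>0$ and satisfies \eqref{eq:sides}.
Eliminating $\mu$ proves (1).

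For (2), let $u=U$ at the lower left corner of each square. Define $u$ at the
other ends of the sides in use by the values $Y_s$ that the solution
prescribes. Then $|u-U|=O(N\zeta/R^2)$. For each history take
$\mu=Y_{s'}\rho^{t-1}$, which is $1+O(\zeta/R^2)$. Then \eqref{eq:sides}
holds. By Lemma~\ref{lem:slack}, every other instance of \eqref{eq:foc} with
$y\neq x^k_t$ holds with slack at least $1-O(N^2\zeta/R^2)$. This is positive
when $\zeta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
\emph{Membership.} In Lemma~\ref{lem:foc}(2) we can rescale so that every
$\mu_k\geq1$. For each $\rho$ we then have a system of weak linear
inequalities, whose coefficients are polynomials in $\rho$. If it is feasible,
it has a solution obtained by setting some unknowns to zero and solving a
nonsingular square subsystem with equality. The certificate names that
subsystem. Cramer's rule expresses the solution as ratios of polynomials in
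$\rho$, computable in polynomial time. It remains to decide whether some
$\rho\geq1$ makes the determinant nonzero and satisfies all the inequalities.
This is a question about the signs of polynomials in one variable, and it can
be answered in polynomial time.

\emph{Hardness.} Take a formula with $I$ variables. Following \cite{matsui},
consider real unknowns $\lambda$, $a_i$ and $b_{ij}$, $i<j$, subject to
\begin{equation}\label{eq:matsui}
\begin{gathered}
0\leq a_i\leq1,\qquad b_{ij}\geq0,\qquad b_{ij}\geq a_i+a_j-1,\\
\lambda=\sum_i4^{-i}a_i,\qquad
\sum_i16^{-i}a_i+2\sum_{i<j}4^{-i-j}b_{ij}\leq\lambda^2 .
\end{gathered}
\end{equation}
The first line implies $b_{ij}-a_ia_j\geq-a_i(1-a_i)$, as one sees by treating
the cases $a_i+a_j\leq1$ and $a_i+a_j>1$ separately. In the last inequality,
the left side minus the right side is therefore
\[
\sum_i16^{-i}a_i(1-a_i)+2\sum_{i<j}4^{-i-j}(b_{ij}-a_ia_j)
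\geq\frac13\sum_i16^{-i}a_i(1-a_i).
\]
So every $a_i$ must be $0$ or $1$. Conversely, any such $a$ is feasible with
$b_{ij}=a_ia_j$. For each clause add the inequality saying that its literals,
written as $a_i$ or $1-a_i$, sum to at least one. The resulting system is
linear and homogeneous in $(1,\lambda,\lambda^2,a,b)$. It is feasible if and
only if the formula is satisfiable, and in that case it has a solution with
all unknowns in $[0,1]$.

We express it as a ratio system. Let $\eta=2^{-\nu}$, for an integer $\nu$
chosen below, and write $\rho=1+\eta\lambda$. Begin with the constraints
\[
y_0=\rho y_{-1},\quad y_1=\rho y_0,\quad y_2=\rho y_1,\quad
y_*=(1+\eta^2)\rho y_{-1},
\]
each of which is a pair of inequalities of the permitted form. A ratio system
is homogeneous in the $y_i$, so we may suppose $y_0=1$. Call $y-1$ the
\df{value} of an unknown $y$. The values of $y_*$, $y_1$ and $y_2$ are
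$\eta^2$, $\eta\lambda$ and $2\eta\lambda+\eta^2\lambda^2$.

The constraint $y+y'=y''+y_0$ says that one value is the sum of two others.
The constraint $y_{-1}\leq\rho^{-1}y$ says that a value is nonnegative. We can
thus add, subtract, double and halve values, and restrict their signs. With
$\nu$ halvings we get an unknown of value $\eta^2\lambda$, and with two
subtractions one of value $\eta^2\lambda^2$. Introduce unknowns whose values
stand for $\eta^2a_i$ and $\eta^2b_{ij}$. Clear the denominators in
\eqref{eq:matsui}, and impose it and the clauses by repeated doubling and
adding.

A solution of this ratio system yields a satisfying assignment. Conversely, a
satisfying assignment determines values of all the unknowns that meet the
constraints. Let $\phi$ be the length of the formula. These values, and
$\rho-1$, are at most $2^{\phi^{O(1)}}\eta$ in absolute value, while
$R=O(\nu)+\phi^{O(1)}$. The exponents do not depend on $\nu$. So for a
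suitable $\nu$, polynomial in $\phi$, the unknowns are positive and the
hypothesis of Lemma~\ref{lem:ratio}(2) holds. The data set of that lemma is
then rationalizable if and only if the formula is satisfiable.
\end{proof}

\subsection{Some remarks on the proofs}

1) Two goods are needed in Theorem~\ref{thm:lower}. With one good and one
history, $\delta$ is admissible if and only if $x_s>x_t$ implies
$\rho^sp_s\leq\rho^tp_t$. Each such condition is an upper or a lower bound on
$\delta$. So $\Delta$ is an interval, possibly empty, and it can be found in
polynomial time.

2) \cite{echenique} requires each observed choice to be the only maximizer in
its budget. Theorem~\ref{thm:lower} also holds under that definition. In
Lemma~\ref{lem:history}(1), every cycle through two or more distinct bundles
has positive weight, so \eqref{eq:foc} can be solved with strict inequalities
between distinct bundles. As in \cite{matzkin}, subtract a small multiple of
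$\sqrt{1+\|y-x_t\|^2}-1$ from each affine function in the proof of
Lemma~\ref{lem:foc}. The result is a strictly concave rationalization. It has
kinks, since my construction has the same bundle bought at different prices.

3) Less than ETH is needed to exclude a polynomial test. In Step 2, let the
$m$ legal digits be the vertices of an undirected graph. Let the patterns of
type (b) exclude the pairs of digits that are equal or not adjacent. The same
proof works with $\ell=O(q+\log m)$. A polynomial test would then detect
cliques of size $q$ in time $2^{O(q)}m^{O(1)}$, which implies
$\mathrm{FPT}=\mathrm{W}[1]$.

4) The lower bounds concern the exact test. If $\delta\in\Delta$ and
$|\log(\delta'/\delta)|\leq\ep/T$, then $\delta'$ becomes admissible when each
$p_t$ is multiplied by $(\delta'/\delta)^t$, a factor between $2^{-\ep}$ and
$2^{\ep}$. A grid of that mesh thus misses no rationalization in the range it
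covers, provided the analyst allows for errors of that size in the prices.

5) The algorithm uses little about exponential discounting. It only needs the
arc weights to be polynomials in a few parameters. It therefore gives a
quasipolynomial test whenever the reciprocals of the discount weights are
explicit positive polynomials, of degree $T^{O(1)}$, in a fixed number of
parameters that range over given intervals. A quasi-hyperbolic consumer who
commits to her plan in period zero is an example.

\end{document}
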